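\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,xcolor,empheq,enumitem}
\usepackage[colorlinks=true]{hyperref}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand{\bluebox}[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\nnn}{{n\in\mathbb{N}}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}

\title{\textsf{Unrestricted projections along a Riesz basis:\\
a sharp spectral condition and a banded counterexample}}
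\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projections drawn in any order from a finite innately regular collection of closed subspaces converge in norm. G\"unt\"urk and Thao showed that all positive powers of the step lengths are even summable. We study infinite collections of hyperplanes whose unit normals form a Riesz basis, so that all subcollections are regular with one common constant.

We construct such a basis, with a banded and periodic Gram matrix, for which every nonzero starting point has a divergent orbit that uses each hyperplane infinitely often. Thus Ostrowski's theorem on free-steering Gauss--Seidel iteration fails in $\ell_2$. Finite sections of order $N$ have bounded condition number, yet halving the error can take exponentially many complete sweeps if indices may repeat within a sweep.

We also determine which singular value bounds on the Gram matrix $G$ force convergence. For a nonincreasing positive sequence $(\sigma_n)$, the bound $s_n(G-\Id)\leq\sigma_n$ guarantees norm convergence in every order if and only if $\sum_n\sigma_n/n<+\infty$. The sufficiency part covers relaxed projections, with parameters bounded away from $0$ and $2$, onto all polyhedral cones defined by the given normals.
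\end{abstract}

{\small\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 65F10; Secondary 46C05, 47B10, 65K05.

\noindent
{\bfseries Keywords:}
banded matrix, Gauss--Seidel method, innate regularity, Matsaev ideal, polyhedral cone, random products, reasonable wanderer, relaxed projections, Riesz basis.}

\section{Introduction}

Our standing assumptions are that
\begin{empheq}[box=\bluebox]{equation}
\text{$X$ is a real Hilbert space}
\end{empheq}
and that
\begin{empheq}[box=\bluebox]{equation}
\text{$(a_i)_{i\geq1}$ is a Riesz sequence of unit vectors in $X$.}
\end{empheq}
The latter means that the Gram matrix $G:=(\scal{a_i}{a_j})_{i,j\geq 1}$ satisfies $\alpha\Id\leq G\leq\beta\Id$ on $\ell_2$ for some $\beta\geq\alpha>0$. If the $a_i$ also span a dense subspace, they form a \emph{Riesz basis}. Set $L_i:=\{a_i\}^\perp$. For $\lambda\in\left]0,2\right[$, the relaxed projector onto $L_i$ is
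\begin{empheq}[box=\bluebox]{equation}
R_{i,\lambda}\colon x\mapsto x-\lambda\scal{a_i}{x}a_i.
\end{empheq}
A \emph{$\lambda$-orbit} is a sequence with $x^{(n+1)}=R_{i_n,\lambda}x^{(n)}$, where the indices $i_n$ are arbitrary. It is \emph{fair} if every index occurs infinitely often. Convergence always means norm convergence.

For finitely many subspaces, such iterations are well understood. A finite collection of closed linear subspaces is \emph{innately regular} if every sum of orthogonal complements of its members is closed. The next statement combines \cite[Theorem~3.3]{B95} and \cite[Theorem~1.1]{GT}.

\begin{fact}[Bauschke; G\"unt\"urk and Thao]\label{f:GT}
Fix a finite innately regular collection, $\lambda\in\left]0,1\right]$, and $\gamma>0$. Then there is a constant $C$ such that every sequence generated by relaxed projections onto members of the collection, with parameters in $[\lambda,2-\lambda]$, satisfies
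\begin{equation}\label{e:GT}
\sum_{n=0}^\infty\norm{x^{(n+1)}-x^{(n)}}^\gamma\leq C\norm{x^{(0)}}^\gamma.
\end{equation}
The sequence converges, and its limit lies in every subspace that is used infinitely often.
\end{fact}

Bauschke and Tung \cite{BT} extended the summability in \eqref{e:GT} to finitely many polyhedral cones. Their examples show that for $\gamma<2$ neither innate regularity nor polyhedrality can simply be omitted. Without innate regularity, convergence itself can fail, as Paszkiewicz \cite{P} and Kopeck\'a and M\"uller \cite{KM} discovered (see also \cite{KP}). These divergent orbits exploit angles that tend to zero.

The remaining hypothesis is that the collection is finite. Riesz sequences are the natural test case, because their angles are bounded below uniformly over all subcollections (see \eqref{e:reg}). An orthonormal basis already rules out \eqref{e:GT} for $\gamma<2$, so the issue is convergence. This question has a classical meaning. In the coordinates $x=\sum_iu_ia_i$, the map $R_{i,\lambda}$ is the update $u_i\leftarrow u_i-\lambda(Gu)_i$. Hence a $\lambda$-orbit is the error sequence of the Gauss--Seidel or SOR method for a linear system with matrix $G$. For finite positive definite matrices, Ostrowski \cite{Ost} proved convergence in every fair order.

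\emph{Our aim is to decide whether uniform regularity can replace finiteness, and to find out how close to orthonormal the normals must be for convergence to be guaranteed.}

We obtain the following answers.
\begin{itemize}[itemsep=0pt]
\item Uniform regularity is not enough, even if each normal is orthogonal to all but a bounded number of its neighbours. Our main result, Theorem~\ref{t:main}, gives a Riesz basis with a \emph{banded and periodic} Gram matrix for which every nonzero point has a divergent fair orbit.
\item The same basis shows that, for each $\gamma\in\left]0,2\right[$, the constant in \eqref{e:GT} can grow \emph{exponentially} with the number of hyperplanes while $\alpha$ and $\beta$ stay fixed. So can the number of complete sweeps needed to halve the error (Theorem~\ref{t:finite}). Here a sweep may repeat indices. If each of the $N$ indices occurs exactly once per sweep, then $O(\ln^2N)$ sweeps suffice, by work of Oswald \cite{Osw}.
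\item If the singular values of $G-\Id$ satisfy \emph{Matsaev's condition} $\sum_ns_n(G-\Id)/n<+\infty$, then all orbits converge. This remains true for the infinite collection of all polyhedral cones defined by the $a_i$ (Theorem~\ref{t:pos}).
\item No weaker bound on the singular values suffices (Corollary~\ref{c:iff}). In particular, divergence occurs with $G-\Id$ compact and of arbitrarily small norm.
\end{itemize}

Several ingredients have a history. Matsaev's condition comes from the theory of triangular truncation \cite{GK}, and the link between triangular truncation and Gauss--Seidel sweeps is the basis of \cite{Osw}. Theorem~\ref{t:pos} rests on an inequality of the type proved by Kirchheim, Kopeck\'a, and M\"uller \cite{KKM} for finitely many subspaces of finite dimension or codimension. The blocks of our banded matrix contain nearly parallel normals, as does the worst-case example of Sun and Ye \cite{SY} for cyclic coordinate descent. The main new device is a way of coupling consecutive blocks so that each added block halves a certain cost of motion.

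Section~\ref{s:aux} collects the tools. The convergence theorem is proved in Section~\ref{s:pos} and its sharpness in Section~\ref{s:sharp}. Section~\ref{s:band} contains the banded example, and Section~\ref{s:finite} its consequences for finite collections. The last two sections do not depend on Sections~\ref{s:pos} and~\ref{s:sharp}.

We write $P_C$ and $d_C$ for the projector onto $C$ and the distance to $C$, and $e_i$ for the standard unit vectors. The singular values of a bounded operator $B$ are $s_n(B):=\inf\{\norm{B-F}\mid\operatorname{rank}F<n\}$, and $\norm{B}_\omega:=\sum_{n\geq1}s_n(B)/n$.

\section{Auxiliary results}\label{s:aux}

\subsection*{Uniform regularity and faces}

For a finite index set $S$, put
\begin{equation}
L_S:=\bigcap_{i\in S}L_i,\qquad P_S:=P_{L_S},\qquad |x|_S:=\Big(\sum_{i\in S}\scal{a_i}{x}^2\Big)^{1/2},
\end{equation}
with $L_\varnothing:=X$. The Gram matrix of $(a_i)_{i\in S}$ has its spectrum in $[\alpha,\beta]$, so
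\begin{equation}\label{e:reg}
(\forall x\in X)\quad \sqrt\alpha\,d_{L_S}(x)\leq|x|_S\leq\sqrt\beta\,d_{L_S}(x).
\end{equation}
Let
\begin{empheq}[box=\bluebox]{equation}
\text{$\mathcal C$ consist of all finite intersections of halfspaces $\{x\mid\pm\scal{a_i}{x}\leq0\}$.}
\end{empheq}
This collection contains every $L_S$. We use the reduction of polyhedral cones to subspaces from \cite[Section~2]{BT} in the following form.

\begin{fact}\label{f:face}
Let $C\in\mathcal C$ and $x\in X$. Then $P_Cx=P_Sx$ for some finite $S$.
\end{fact}
\begin{proof}
Let $S$ index the constraints of $C$ that are active at $P_Cx$. Then $P_Cx\in L_S$, and $x-P_Cx$ is a linear combination of $(a_i)_{i\in S}$.
\end{proof}

\subsection*{Paths and shadowing}

Let $\Phi$ be a function of finitely or countably many real variables that is bounded below, and let $S$ be a finite set of these variables. An \emph{$S$-move} passes from a point $u$ to any point $u'$ that agrees with $u$ outside $S$. Its \emph{cost} is
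\begin{equation}
\Phi(u')-\inf\{\Phi(u'')\mid \text{$u''$ agrees with $u$ outside $S$}\}.
\end{equation}
A \emph{path} is a finite succession of moves, and its cost is the sum of their costs. The path \emph{involves} each variable that belongs to one of its sets $S$.

Unless another function is named, we take $\Phi(u)=\norm{\sum_iu_ia_i}^2$ and identify $u$ with $z=\sum_iu_ia_i$. An $S$-move from $z$ to $z'$ then satisfies $z'-z\in L_S^\perp$ and costs $d_{L_S}^2(z')$. Paths are easier to design than orbits, because their endpoints can be prescribed exactly. The Pythagorean identity familiar from the analysis of the noisy Kaczmarz method \cite{Nee} turns cheap paths into orbits.

\begin{proposition}[shadowing]\label{p:shadow}
Suppose that a path of cost less than $\varepsilon$ leads from $z$ to $z'$. Let $\lambda\in\left]0,2\right[$ and $x\in X$. Then some finite product $T$ of the maps $R_{i,\lambda}$, in which exactly the involved indices occur, satisfies
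\begin{equation}
\norm{Tx-z'}^2<\norm{x-z}^2+\varepsilon.
\end{equation}
\end{proposition}
\begin{proof}
It suffices to treat a single $S$-move. Since $P_Sz'=P_Sz$, we have
\begin{equation}
\norm{P_Sx-z'}^2=\norm{P_S(x-z)}^2+d_{L_S}^2(z')<\norm{x-z}^2+\varepsilon.
\end{equation}
Let $T_S$ be the product of the $R_{i,\lambda}$ with $i\in S$, in any order. Then $x-T_S^nx\in L_S^\perp$, so Fact~\ref{f:GT} gives $T_S^nx\to P_Sx$. Take $T=T_S^n$ with $n$ large.
\end{proof}

\begin{corollary}\label{c:div}
Let $(z_j)$ be a sequence with $\inf_j\norm{z_{j+1}-z_j}>0$. Suppose that there are paths from $z_j$ to $z_{j+1}$ with summable costs, and that every index is involved in infinitely many of them. Then, for every $\lambda\in\left]0,2\right[$, some fair $\lambda$-orbit diverges.
\end{corollary}
\begin{proof}
Denote the infimum by $3\varepsilon$. Start at $z_{j_0}$, where $j_0$ is so large that the remaining costs add up to less than $\varepsilon^2$. Repeated use of Proposition~\ref{p:shadow} yields a fair $\lambda$-orbit that passes, in turn, within $\varepsilon$ of each $z_j$ with $j\geq j_0$. It is not a Cauchy sequence.
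\end{proof}

\section{Extension to infinitely many polyhedral cones}\label{s:pos}

We first prove a variant of the triangular truncation estimate, by dyadic chaining in the manner of Rademacher and Menshov.

\begin{proposition}\label{p:chain}
Let $0=g_0\leq g_1\leq\dots\leq g_n$, and let $c(0)=0,c(1),\dots,c(n)$ in $\ell_2$ satisfy $\norm{c(t)-c(r)}^2\leq g_t-g_r$ for $r\leq t$. Let $J$ be a finite index set, and let $t_i\in\{0,\dots,n\}$ for $i\in J$. Then every compact operator $B$ on $\ell_2$ satisfies
\begin{equation}\label{e:chain}
\Big(\sum_{i\in J}\big(Bc(t_i)\big)_i^2\Big)^{1/2}\leq10\norm{B}_\omega\sqrt{g_n}.
\end{equation}
\end{proposition}
\begin{proof}
We may assume that $g_n=1$. Write $s_m:=s_m(B)$. For $j\geq0$, partition $[0,1]$ into $2^j$ dyadic intervals, and group the times $t$ according to the interval that contains $g_t$. Let $\pi_j(t)$ be the first time in the group of $t$. Then
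\begin{equation}
c(t)=\sum_{j\geq1}c_j(t),\quad\text{where}\quad c_j(t):=c(\pi_j(t))-c(\pi_{j-1}(t)),
\end{equation}
and only finitely many terms are nonzero. The vector $c_j(t)$ is constant on each group of level $j$, and $\norm{c_j(t)}^2\leq2^{1-j}$.

Fix $j$ and split $J$ according to the group of $t_i$. The contribution of one part to $\sum_{i\in J}(Bc_j(t_i))_i^2$ is at most $2^{1-j}\norm{B^*z}^2$, for some unit vector $z$ supported in that part. These unit vectors are orthonormal, and there are at most $2^j$ of them. By Ky Fan's maximum principle,
\begin{equation}
\Big(\sum_{i\in J}\big(Bc_j(t_i)\big)_i^2\Big)^{1/2}
\leq\Big(2^{1-j}\sum_{m\leq2^j}s_m^2\Big)^{1/2}
\leq\sqrt2\sum_{l=0}^j2^{(l-j)/2}s_{2^l}.
\end{equation}
Summation over $j$ bounds the left side of \eqref{e:chain} by $5\sum_{l\geq0}s_{2^l}\leq10\norm{B}_\omega$.
\end{proof}

\begin{theorem}[convergence under Matsaev's condition]\label{t:pos}
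Suppose that $\norm{G-\Id}_\omega<+\infty$, and let $\lambda\in\left]0,1\right]$. Then there is a constant $W$, depending only on $G$ and $\lambda$, with the following property. Let $x^{(0)}\in X$, choose any $C_n\in\mathcal C$ and $\lambda_n\in[\lambda,2-\lambda]$, and set
\begin{equation}
x^{(n+1)}:=(1-\lambda_n)x^{(n)}+\lambda_nP_{C_n}x^{(n)}.
\end{equation}
Then
\begin{equation}\label{e:disp}
(\forall m<n)\quad\norm{x^{(n)}-x^{(m)}}^2\leq W\sum_{t=m}^{n-1}\norm{x^{(t+1)}-x^{(t)}}^2,
\end{equation}
and $(x^{(n)})_\nnn$ converges.
\end{theorem}
\begin{proof}
By Fact~\ref{f:face}, we may assume that $C_t=L_{S_t}$ with $S_t$ finite. Set $B:=G-\Id$ and $\varepsilon:=\alpha/44$. The operator $B$ is compact, and $\sum_ns_{n+r}(B)/n\to0$ as $r\to\infty$ by dominated convergence. Hence $B=B_1+B_2$, where $B_1$ is selfadjoint of finite rank and $\norm{B_2}_\omega\leq\varepsilon$. The formula $\mu(J):=\sum_{i\in J}\norm{B_1e_i}^2$ defines a finite measure on the indices.

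Fix $n_0$. A \emph{run} is a finite sequence $x^{(0)},\dots,x^{(n)}$ generated as above, with $n\leq n_0$. For a run, put
\begin{equation}
U_t:=S_0\cup\dots\cup S_{t-1},\qquad U:=U_n,\qquad E:=\sum_{t<n}\norm{x^{(t+1)}-x^{(t)}}^2.
\end{equation}
All terms of the run have the same projection onto $L_U$, and their distance to $L_U$ is nonincreasing. Thus \eqref{e:reg} gives
\begin{equation}\label{e:run1}
\norm{x^{(n)}-x^{(0)}}\leq2\alpha^{-1/2}|x^{(0)}|_U.
\end{equation}
It also gives
\begin{equation}\label{e:run2}
|x^{(t)}|_{S_t}\leq\frac{\sqrt\beta}{\lambda}\norm{x^{(t+1)}-x^{(t)}}
\quad\text{and}\quad
|x^{(0)}|_{S_t}\leq\sqrt\beta\,\norm{x^{(t)}-x^{(0)}}+\frac{\sqrt{\beta E}}{\lambda}.
\end{equation}
Set $W_0:=0$. For $k\geq1$, let $W_k$ be the least nonnegative number such that $|x^{(0)}|_U\leq W_k\sqrt E$ for all runs with $\mu(U)<k\varepsilon^2$. It is finite by \eqref{e:run2}, because $\norm{x^{(t)}-x^{(0)}}\leq\sqrt{n_0E}$. We claim that
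\begin{equation}\label{e:rec}
(\forall k\geq0)\quad W_{k+1}\leq\big(1+2\sqrt{\beta/\alpha}\,\big)W_k+\frac{2\sqrt\beta}{\lambda}+\frac12W_{k+1}.
\end{equation}

It suffices to consider a run with $n\geq1$ and $k\varepsilon^2\leq\mu(U)<(k+1)\varepsilon^2$. Let $t\geq0$ be minimal with $\mu(U_{t+1})\geq k\varepsilon^2$, and put $J:=U\smallsetminus U_{t+1}$. Then $U=U_t\cup S_t\cup J$ and $\mu(J)<\varepsilon^2$. Either $t=0$ or $\mu(U_t)<k\varepsilon^2$. In both cases, \eqref{e:run1} and \eqref{e:run2} yield
\begin{equation}\label{e:head}
|x^{(0)}|_{U_t}\leq W_k\sqrt E
\quad\text{and}\quad
|x^{(0)}|_{S_t}\leq\Big(2\sqrt{\beta/\alpha}\,W_k+\frac{\sqrt\beta}{\lambda}\Big)\sqrt E.
\end{equation}

To treat $J$, write $x^{(r)}-x^{(0)}=\sum_ic(r)_ia_i$. Each segment of the run is again a run whose index set has measure less than $(k+1)\varepsilon^2$. Therefore \eqref{e:run1} and the lower Riesz bound imply
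\begin{equation}\label{e:cvar}
(\forall r\leq r')\quad\norm{c(r')-c(r)}^2\leq\Big(\frac{2W_{k+1}}{\alpha}\Big)^2\sum_{l=r}^{r'-1}\norm{x^{(l+1)}-x^{(l)}}^2.
\end{equation}
For $i\in J$, let $t_i$ be the first time with $i\in S_{t_i}$. Then $c(t_i)_i=0$, whence
\begin{equation}
\scal{a_i}{x^{(0)}}=\scal{a_i}{x^{(t_i)}}-\big(B_1c(t_i)\big)_i-\big(B_2c(t_i)\big)_i.
\end{equation}
We estimate the three terms in $\ell_2(J)$. For the first we use \eqref{e:run2}. For the second we use the Cauchy--Schwarz inequality, \eqref{e:cvar}, and $\mu(J)<\varepsilon^2$. For the third we use \eqref{e:cvar} and Proposition~\ref{p:chain}. The result is
\begin{equation}
|x^{(0)}|_J\leq\Big(\frac{\sqrt\beta}{\lambda}+(\varepsilon+10\varepsilon)\frac{2W_{k+1}}{\alpha}\Big)\sqrt E
=\Big(\frac{\sqrt\beta}{\lambda}+\frac12W_{k+1}\Big)\sqrt E.
\end{equation}
Together with \eqref{e:head}, this proves \eqref{e:rec}.

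By \eqref{e:rec}, each $W_k$ has a bound that does not depend on $n_0$. Choose $k$ so that $k\varepsilon^2$ exceeds the total mass of $\mu$. Then \eqref{e:disp} follows from \eqref{e:run1}. Finally,
\begin{equation}
\frac{\lambda}{2-\lambda}\norm{x^{(t+1)}-x^{(t)}}^2\leq\norm{x^{(t)}}^2-\norm{x^{(t+1)}}^2.
\end{equation}
So the squared steps are summable, i.e., the sequence is a reasonable wanderer (see \cite{BT}), and \eqref{e:disp} shows that it is Cauchy.
\end{proof}

\begin{remark}
By H\"older's inequality, Theorem~\ref{t:pos} applies whenever $G-\Id$ lies in a Schatten class of finite order. In particular, it applies if $\sum_i\norm{a_i-f_i}^2<+\infty$ for some orthonormal sequence $(f_i)$.
\end{remark}

\section{Impossibility to weaken Matsaev's condition}\label{s:sharp}

In both counterexamples we prescribe a bounded and uniformly positive definite quadratic form on $\ell_2$. We let $X$ be $\ell_2$ with the corresponding inner product, and we let the $a_i$ be the normalized standard unit vectors. They form a Riesz basis of $X$.

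\begin{example}[divergence just beyond Matsaev's condition]\label{ex:sharp}
Let $(\sigma_n)_{n\geq1}$ be nonincreasing and positive, with $\sum_n\sigma_n/n=+\infty$. Then there is a Riesz basis of unit vectors such that $G-\Id$ is compact, $s_n(G-\Id)\leq\sigma_n$ for all $n$, and for every $\lambda\in\left]0,2\right[$ some fair $\lambda$-orbit diverges.
\end{example}
\begin{proof}
By the condensation test, $\sum_l\sigma_{3^l}=+\infty$. Hence there are integers $0=k_0<k_1<\cdots$ and numbers $b_l\geq0$ such that, for all $j\geq1$,
\begin{equation}\label{e:b}
b_l\leq\min\big\{\tfrac12\sigma_{3^{l+1}},4^{-j}\big\}\ \text{ for $k_{j-1}<l\leq k_j$},
\qquad
\Lambda_j:=\frac13\sum_{k_{j-1}<l\leq k_j}b_l=\frac{2\cdot4^j}{\pi}.
\end{equation}

\emph{Step 1: small matrices with large triangular parts.}
Order $D_j:=\{0,1,2\}^{k_j}$ lexicographically, and let $\chi_j\in\RR^{D_j}$ be the constant positive unit vector. The set $D_0$ is a singleton. Let $A$ be the $3\times3$ matrix with all entries $1/3$. For $j\geq1$, define
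\begin{equation}
Z:=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},
\qquad
H_j:=\sum_{k_{j-1}<l\leq k_j}b_l\,\Id^{\otimes(l-1)}\otimes Z\otimes A^{\otimes(k_j-l)}.
\end{equation}
Then $H_j$ is skew and $H_j\chi_j=0$. Since $ZA=AZ=0$, the summands act on mutually orthogonal subspaces. The $l$th summand contributes the singular value $\sqrt3\,b_l$ with multiplicity $2\cdot3^{l-1}$.

Let $H_j^-$ be the strictly lower triangular part of $H_j$. The $(d,d')$ entry of the $l$th summand vanishes unless $d$ and $d'$ first differ in digit $l$. The strictly lower triangular part of $Z$ has the row sums $0,1,0$. So row $d$ of $H_j^-$ adds up to the sum of those $b_l$, $k_{j-1}<l\leq k_j$, for which $d_l=1$. For uniformly distributed $d$, this number has mean $\Lambda_j$ and variance $\frac29\sum_lb_l^2$. Consequently,
\begin{equation}\label{e:almost}
H_j^-\chi_j=\Lambda_j\chi_j+g_j,\quad\text{where $g_j\perp\chi_j$ and $\norm{g_j}^2\leq4^{-j}\Lambda_j$.}
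\end{equation}

\emph{Step 2: the Gram matrix.}
Write $\ell_2=\bigoplus_{j\geq1}\RR^{D_{j-1}}\otimes\RR^{D_j}$. Define isometries of $\RR^{D_j}$ into the $j$th and the $(j+1)$st summand, respectively, by $U_j\xi:=\chi_{j-1}\otimes\xi$ and $V_j\zeta:=\zeta\otimes\chi_{j+1}$. Set
\begin{equation}\label{e:G}
G:=\Id+\sum_{j\geq1}\big(V_jH_jU_j^*-U_jH_jV_j^*\big).
\end{equation}
This matrix is symmetric with unit diagonal. The $j$th term of the sum lives on $U_j(\chi_j^\perp)\oplus V_j(\chi_j^\perp)$, which is orthogonal to the ranges of $U_{j'}$ and $V_{j'}$ for all $j'\neq j$. Thus the singular values of $G-\Id$ are the numbers $\sqrt3\,b_l$, each repeated $4\cdot3^{l-1}$ times. Listed in order of $l$, those belonging to $l$ occupy positions below $3^{l+1}$. By \eqref{e:b}, the $n$th entry of this list is at most $\sigma_n$. As $(\sigma_n)$ is nonincreasing, it follows that $s_n(G-\Id)\leq\sigma_n$. Moreover, $G-\Id$ is compact and has norm at most $1/2$, so we can take $\alpha=1/2$.

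\emph{Step 3: the paths.}
Put $z_j:=U_j\chi_j$, so that $z_{j+1}=V_j\chi_j$ and $Gz_j=z_j$. The $z_j$ are therefore orthonormal in $X$. Fix $j$, and omit it from $\chi_j$, $H_j$, and $\Lambda_j$. Identify $U_j\xi+V_j\zeta$ with the complex vector $w=\xi+\ii\zeta$. On such vectors $G$ acts as $w\mapsto w+\ii Hw$. Changing the entry $w_d$ is an $S$-move, where $S$ is the union of the supports of $U_je_d$ and $V_je_d$. By \eqref{e:reg}, the cost of this move is at most $2|(w+\ii Hw)_d|^2$, evaluated after the change.

Let $\kappa\in\mathbb C$ have modulus one, and put $\kappa':=\kappa\exp(\ii/\Lambda)$. Pass from $\kappa\chi$ to $\kappa'\chi$ by changing the entries in increasing order. Because $H\chi=0$ and $H$ has zero diagonal, this path costs at most $2\norm{\kappa'\chi+\ii(\kappa'-\kappa)H^-\chi}^2$. By \eqref{e:almost}, this is at most
\begin{equation}
2\big|1+\ii\Lambda\big(1-\exp(-\ii/\Lambda)\big)\big|^2+\frac{2\norm{g_j}^2}{\Lambda^2}
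\leq\frac1{2\Lambda^2}+\frac{2\cdot4^{-j}}{\Lambda}.
\end{equation}
Since $4^j/\Lambda=\pi/2$, a succession of $4^j$ such paths leads from $\chi$ to $\ii\chi$, i.e., from $z_j$ to $z_{j+1}$. The total cost is at most $6\cdot4^{-j}$. We append the $S$-move from $z_{j+1}$ to itself, where $S$ comprises all indices of the first $j$ summands. It costs nothing because $Gz_{j+1}=z_{j+1}$ vanishes on $S$. Now Corollary~\ref{c:div} applies.
\end{proof}

\begin{corollary}[the sharp spectral condition]\label{c:iff}
Let $(\sigma_n)_{n\geq1}$ be nonincreasing and positive, and let $\lambda\in\left]0,2\right[$. Then the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item For every Riesz sequence of unit vectors with $s_n(G-\Id)\leq\sigma_n$ for all $n$, all $\lambda$-orbits converge.
\item $\sum_{n\geq1}\sigma_n/n<+\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{t:pos} shows that (ii) implies (i), and Example~\ref{ex:sharp} shows the converse.
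\end{proof}

\section{Divergence for a banded and periodic Gram matrix}\label{s:band}

The matrix \eqref{e:G} couples larger and larger groups of variables. We now obtain divergence with a fixed bandwidth. The idea is that a variable can be moved for free as long as its partial derivative is kept at zero. We use the variables already built to keep it there. This allows a new block of variables to move, and the enlarged system then performs the same service for the next block at half the cost.

\subsection*{Motors}

A \emph{motor} is a triple $(\ell,\rho,\phi)$ on some $\RR^I$, with $I$ finite. Here $\ell$ is a linear form, $\rho$ is a nonnegative quadratic form, $\ell^2+\rho$ is positive definite, and $\phi\colon\RR\times\RR_{++}\to\RR^I$ satisfies
\begin{equation}
\ell(\phi(t,r))=t\quad\text{and}\quad\rho(\phi(t,r))=r.
\end{equation}
One may think of $\phi(t,r)$ as a state with output $t$ and stored energy $r$. A \emph{load} is a function
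\begin{equation}
V(t)=k(t-t_0)^2,\quad\text{where $k\in[1/2,1]$ and $t_0\in\RR$.}
\end{equation}
We say that the motor has \emph{friction} $\delta$ if the following holds for every load $V$, every $E>0$, and all $t,t'$ with $V(t),V(t')\leq E/16$. With respect to the function $V\circ\ell+\rho$, there is a path
\begin{equation}
\text{from}\quad\phi(t,E-V(t))\quad\text{to}\quad\phi(t',E-V(t'))
\end{equation}
that involves all variables and costs at most $\delta E$. We refer to this path as \emph{running the motor from $t$ to $t'$ at energy $E$}. Every motor has friction $1$, since a single $I$-move costs $E$.

\begin{proposition}[a motor moves one variable]\label{p:drive}
Let $(\ell,\rho,\phi)$ have friction $\delta$. Let $\Psi$ be a positive definite quadratic form on $\RR^M$ with $\Psi(e_i)\geq1$ for all $i$. Put $y(v):=\sum_iv_i$ and
\begin{equation}\label{e:Phi}
\Phi(u,v):=\Psi(v)+\big(\ell(u)+y(v)\big)^2+\rho(u).
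\end{equation}
Fix $E>0$, and write
\begin{equation}\label{e:bracket}
[v]:=\big(\phi(-y(v),E-\Psi(v)),\,v\big)\quad\text{if $\Psi(v)<E$.}
\end{equation}
Suppose that $v'=v+de_i$ with $d\in\RR$, that $m:=E-\Psi(v)>0$, and that $f:=\frac12\partial_i\Psi(v)$ and $f':=\frac12\partial_i\Psi(v')$ satisfy $f^2,f'^2\leq m/32$. Then, with respect to $\Phi$, there is a path from $[v]$ to $[v']$ of cost at most $4\delta m$. It involves $v_i$ and all variables of the motor.
\end{proposition}
\begin{proof}
Put $A:=\Psi(e_i)$, $y:=y(v)$, and $y':=y(v')=y+d$. Then $f'=f+Ad$ and
\begin{equation}
m':=E-\Psi(v')=m+\frac{f^2-f'^2}{A}\in\Big[\frac{31m}{32},\frac{33m}{32}\Big].
\end{equation}
We run the motor three times.

First keep $v$ fixed. Up to a constant, $\Phi(\cdot,v)$ corresponds to the load $(t+y)^2$. Run the motor from $-y$ to $-y-f$ at energy $m$. This leads from $[v]$ to $(\phi(-y-f,m-f^2),v)$.

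Next, minimize over $v_i$. Completing the square gives
\begin{equation}\label{e:schur}
\min_{r\in\RR}\Phi(u,v+re_i)=\Psi(v)-\frac{f^2}{A}+V(\ell(u))+\rho(u),
\quad V(t):=\frac{A}{A+1}\Big(t+y-\frac fA\Big)^2,
\end{equation}
with minimizer $r(u)=-(\ell(u)+y+f)/(A+1)$. Note that $V$ is a load. The map $u\mapsto(u,v+r(u)e_i)$ turns an $S$-move for the function \eqref{e:schur} into an $(S\cup\{v_i\})$-move for $\Phi$ with the same cost. We have $r(u)=0$ if $\ell(u)=-y-f$, and $r(u)=d$ if $\ell(u)=-y'-f'$. Furthermore,
\begin{equation}
V(-y-f)=(1+1/A)f^2\leq\frac m{16}\quad\text{and}\quad V(-y'-f')=(1+1/A)f'^2\leq\frac m{16}.
\end{equation}
So we can run the motor from $-y-f$ to $-y'-f'$ at energy $m+f^2/A$. This leads from $(\phi(-y-f,m-f^2),v)$ to $(\phi(-y'-f',m'-f'^2),v')$.

Finally, keep $v'$ fixed, so that the load is $(t+y')^2$. Since $f'^2\leq m'/16$, we can run the motor from $-y'-f'$ to $-y'$ at energy $m'$. We arrive at $[v']$. The three energies add up to at most $4m$.
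\end{proof}

\subsection*{One block}

From now on,
\begin{empheq}[box=\bluebox]{equation}
M:=50000,\quad\theta:=\pi/M,\quad\text{and $\eta>0$ is sufficiently small.}
\end{empheq}
The constants in the $O$-terms below depend only on $M$, and so do the finitely many smallness conditions on $\eta$. In particular, they do not depend on the motor. Set
\begin{equation}\label{e:par}
\tau:=\eta^2M\tan\theta,\qquad\mu:=200\,\eta^2\tan^2\theta,\qquad\nu:=1+\frac{\eta^2}{\cos^2\theta}+\mu.
\end{equation}
Put $\theta_i:=(2i-1)\theta$ for $1\leq i\leq M$. The vectors $(1)_i$, $(\sin\theta_i)_i$, and $(\cos\theta_i)_i$ are orthogonal in $\RR^M$, and the last two have squared norm $M/2$. Let $h$ be the projector onto the orthogonal complement of these three vectors. With $y(v)=\sum_iv_i$ as before, define
\begin{equation}
p(v):=\eta\sum_iv_i\sin\theta_i,\qquad q(v):=\eta\sum_iv_i\cos\theta_i,\qquad D:=q^2+y^2+\eta^2\norm{h(\cdot)}^2.
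\end{equation}
For $k\in[1/2,1]$, the form $\Psi:=kp^2+D$ meets the requirements of Proposition~\ref{p:drive}, and
\begin{equation}\label{e:force}
\tfrac12\partial_i\Psi(v)=y(v)+\eta\big(kp(v)\sin\theta_i+q(v)\cos\theta_i\big)+\eta^2h(v)_i.
\end{equation}
We also define a linear map $w\colon\RR^2\to\RR^M$ by
\begin{equation}\label{e:w}
w(\xi,\zeta)_i:=\frac{2}{M\eta}(\xi\sin\theta_i+\zeta\cos\theta_i)-\frac{\eta\zeta}{M\cos\theta}.
\end{equation}
At the point $w(\xi,\zeta)$ we have
\begin{equation}\label{e:atw}
p=\xi,\qquad q=\zeta,\qquad y=-\frac{\eta\zeta}{\cos\theta},\qquad h=0,\qquad D=(\nu-\mu)\zeta^2.
\end{equation}

\begin{proposition}[one pass through a block]\label{p:pass}
In the setting of \eqref{e:Phi} and \eqref{e:bracket}, let the motor have friction $\delta$, and let $\Psi=kp^2+D$ with $k\in[1/2,1]$. Suppose that $\zeta>0$, $|\xi|\leq\zeta$,
\begin{equation}\label{e:step}
\norm{(\xi',\zeta')-(\xi,\zeta)-\tau(\zeta,-k\xi)}\leq\eta^3\zeta,
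\end{equation}
and $m:=E-\Psi(w(\xi,\zeta))\geq\mu\zeta^2$. Then there are paths in both directions between $[w(\xi,\zeta)]$ and $[w(\xi',\zeta')]$. Each of them involves all variables and costs at most $8M\delta m$.
\end{proposition}
\begin{proof}
For $0\leq i\leq M$, let $v^i$ take its first $i$ entries from $w(\xi',\zeta')$ and the others from $w(\xi,\zeta)$. Define
\begin{equation}
F(t):=k\xi\sin t+\zeta\cos t,\qquad Y_i:=-\frac{\eta F(2i\theta)}{\cos\theta},\qquad d_i:=Y_i-Y_{i-1}.
\end{equation}
The addition formulas give
\begin{equation}\label{e:trig}
d_i=2\eta\tan\theta\,(\zeta\sin\theta_i-k\xi\cos\theta_i)\quad\text{and}\quad Y_{i-1}+Y_i=-2\eta F(\theta_i).
\end{equation}
By \eqref{e:par}, \eqref{e:w}, and \eqref{e:step}, we have $v^i-v^{i-1}=(d_i+O(\eta^2\zeta))e_i$. In particular, $v^i-v^0=O(\eta\zeta)$. Since $y(v^0)=Y_0$, it follows that
\begin{equation}
y(v^i)=Y_i+O(\eta^2\zeta),\quad(p(v^i),q(v^i))=(\xi,\zeta)+O(\eta^2\zeta),\quad h(v^i)=O(\eta\zeta).
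\end{equation}
Inserting this into \eqref{e:force} and using \eqref{e:trig}, we find
\begin{equation}
f_i:=\tfrac12\partial_i\Psi(v^{i-1})=-\tfrac12d_i+O(\eta^2\zeta)
\quad\text{and}\quad
f_i':=\tfrac12\partial_i\Psi(v^i)=\tfrac12d_i+O(\eta^2\zeta).
\end{equation}
This has two consequences. First, $d_i^2/4\leq2\eta^2\zeta^2\tan^2\theta=\mu\zeta^2/100$, so $f_i^2,f_i'^2\leq m/64$ for small $\eta$. Second,
\begin{equation}
\Psi(v^i)-\Psi(v^{i-1})=(v^i-v^{i-1})_i\,(f_i+f_i')=O(\eta^3\zeta^2),
\end{equation}
so $E-\Psi(v^i)\in[m/2,2m]$ for all $i$ and small $\eta$. Hence Proposition~\ref{p:drive} joins $[v^{i-1}]$ and $[v^i]$, in either direction, at cost at most $8\delta m$.
\end{proof}

Given a motor $(\ell,\rho,\phi)$, we define its \emph{extension} $(\ell^+,\rho^+,\phi^+)$ in the variables $(u,v)$ by
\begin{subequations}\label{e:ext}
\begin{gather}
\ell^+(u,v):=p(v),\qquad\rho^+(u,v):=D(v)+\big(\ell(u)+y(v)\big)^2+\rho(u),\\
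\phi^+(\xi,\nu\zeta^2):=\big(\phi(-y(w(\xi,\zeta)),\mu\zeta^2),\,w(\xi,\zeta)\big)\quad\text{for $\zeta>0$.}
\end{gather}
\end{subequations}
By \eqref{e:atw}, the extension is again a motor.

\begin{proposition}[each block halves the friction]\label{p:half}
Let $(\ell,\rho,\phi)$ have friction $\delta$. Then:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Its extension has friction $\delta/2$.
\item With respect to $(\ell^+)^2+\rho^+$, there is a path from $(\phi(0,1),0)$ to $\phi^+(0,1)$ that involves all variables and costs at most $K\delta$. Here $K$ depends only on $M$ and $\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Let $V(t)=k(t-t_0)^2$ be a load, and let $E>0$. Translating $v$ by $w(t_0,0)$ shifts $p$ by $t_0$ and leaves $q$, $y$, and $h$ unchanged. We may therefore assume that $t_0=0$. Then $V\circ\ell^++\rho^+$ is the function \eqref{e:Phi} with $\Psi=kp^2+D$. Consider the elliptic arc
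\begin{equation}
\xi(\psi):=\sqrt{E/k}\,\sin\psi,\qquad\zeta(\psi):=\sqrt{E/\nu}\,\cos\psi,\qquad|\psi|\leq\tfrac12.
\end{equation}
On this arc, $|\xi|\leq\zeta$ and $\sqrt E/2\leq\zeta\leq\sqrt E$ for small $\eta$. By \eqref{e:atw},
\begin{equation}
E-\Psi(w(\xi,\zeta))=\mu\zeta^2\quad\text{and}\quad[w(\xi,\zeta)]=\phi^+(\xi,E-V(\xi)).
\end{equation}
We have to join two points whose parameters $\psi_1,\psi_2$ satisfy $|\sin\psi_1|,|\sin\psi_2|\leq1/4$. We go forward from $\psi_1$ to $1/2$, and then backward to $\psi_2$. Each of the two parameter intervals has a length $b\in[1/5,1]$. Divide it into $\lceil b/(\sqrt k\tau)\rceil\leq2/\tau$ equal parts. The parts have length $\sqrt k\tau+O(\eta^4)$. Because $\nu=1+O(\eta^2)$, the increment of $(\xi,\zeta)$ over one part is
\begin{equation}
\tau(\zeta,-k\xi)+O(\eta^4\sqrt E),
\end{equation}
where $(\xi,\zeta)$ is evaluated at the left endpoint. So \eqref{e:step} holds for small $\eta$, and Proposition~\ref{p:pass} applies to every part, with $m=\mu\zeta^2\leq\mu E$. The total cost is at most
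\begin{equation}
\frac4\tau\cdot8M\delta\mu E=6400\tan(\pi/M)\,\delta E\leq\frac{\delta E}{2}.
\end{equation}

(ii): Now $k=1$ and $E=1$. The two points in question are $[0]$ and $[w(0,\nu^{-1/2})]$. Choose $\zeta_0\in\left]0,\nu^{-1/2}\right[$, depending only on $M$ and $\eta$, so small that Proposition~\ref{p:drive} allows us to pass from $[0]$ to $[w(0,\zeta_0)]$ one entry at a time. This costs at most $4M\delta$.

Next, suppose that $0<\zeta\leq\tilde\zeta\leq\nu^{-1/2}$ and $\tilde\zeta\leq(1+\eta^4)\zeta$. By \eqref{e:atw}, we have $1-\Psi(w(0,\zeta))\geq\mu\zeta^2$, and likewise for $\tilde\zeta$. With the target $(\tau\zeta,\zeta)$, condition \eqref{e:step} holds for both initial points $(0,\zeta)$ and $(0,\tilde\zeta)$. Proposition~\ref{p:pass} thus gives a path from $[w(0,\zeta)]$ via $[w(\tau\zeta,\zeta)]$ to $[w(0,\tilde\zeta)]$, of cost at most $16M\delta$. The number of such paths needed to raise $\zeta$ from $\zeta_0$ to $\nu^{-1/2}$ depends only on $M$ and $\eta$.
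\end{proof}

\subsection*{The infinite matrix}

Write the elements of $\ell_2$ as $u=(u_0,u_1,\dots)$ with blocks $u_j\in\RR^M$, and put $u_{-1}:=0$. Define
\begin{empheq}[box=\bluebox]{equation}\label{e:Q}
Q(u):=\sum_{j\geq0}\Big(D(u_j)+\big(p(u_{j-1})+y(u_j)\big)^2\Big).
\end{empheq}
This form is bounded. Since $p(u_j)^2\leq2(p(u_j)+y(u_{j+1}))^2+2D(u_{j+1})$, we have
\begin{equation}
\sum_{j\geq0}\big(p(u_j)^2+D(u_j)\big)\leq3Q(u).
\end{equation}
As $p^2+D$ is positive definite on $\RR^M$, the form $Q$ is uniformly positive definite. For the remainder of the paper, $X$ is $\ell_2$ with the norm $\sqrt Q$, and $a_i:=e_i/\sqrt{Q(e_i)}$.

On the block $u_0$, define a motor by $\ell_0:=p$ and $\rho_0:=D+y^2$, and let $\phi_0(t,r)$ be the vector with $p=t$, $q=\sqrt r$, $y=0$, and $h=0$. Let $(\ell_{j+1},\rho_{j+1},\phi_{j+1})$ be the extension of $(\ell_j,\rho_j,\phi_j)$. By \eqref{e:ext} and Proposition~\ref{p:half}(i),
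\begin{equation}\label{e:sections}
Q(u_0,\dots,u_j,0,0,\dots)=\ell_j^2+\rho_j,\quad\text{and $(\ell_j,\rho_j,\phi_j)$ has friction $2^{-j}$.}
\end{equation}
Thus paths for $\ell_j^2+\rho_j$ are paths in $X$ with the same cost, and
\begin{equation}
z_j:=(\phi_j(0,1),0,0,\dots)
\end{equation}
is a unit vector in $X$.

\begin{theorem}[main result]\label{t:main}
The vectors $a_i$ form a Riesz basis of $X$, and their Gram matrix is banded and periodic:
\begin{equation}\label{e:band}
G_{i,i'}=0\ \text{ if $|i-i'|\geq2M$},\qquad G_{i+M,i'+M}=G_{i,i'}\ \text{ for all $i,i'$.}
\end{equation}
For every $\lambda\in\left]0,2\right[$ and every $x^{(0)}\in X\smallsetminus\{0\}$, there is a fair $\lambda$-orbit that starts at $x^{(0)}$ and does not converge.
\end{theorem}
\begin{proof}
The Riesz property was shown above. The matrix of \eqref{e:Q} is block tridiagonal and block Toeplitz, which gives \eqref{e:band}.

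By Proposition~\ref{p:half}(ii) and \eqref{e:sections}, there is a path from $z_j$ to $z_{j+1}$ of cost at most $2^{-j}K$ that involves all variables of the blocks $0,\dots,j+1$. Block $j+1$ of $z_{j+1}-z_j$ is $w(0,\nu^{-1/2})$, so $\norm{z_{j+1}-z_j}^2\geq1/\nu$. By Corollary~\ref{c:div}, some fair $\lambda$-orbit diverges.

To reach every starting point, we use the invariant subspace idea of \cite[Lemma~3.4]{KP}. Let $Y$ be the set of points all of whose fair $\lambda$-orbits converge. We have just seen that $Y\neq X$. The maps $R_{i,\lambda}$ are linear and nonexpansive, so $Y$ is a closed linear subspace. It is invariant under each $R_{i,\lambda}$, because prefixing an index preserves fairness. Hence
\begin{equation}\label{e:inv}
x\in Y\ \text{ and }\ \scal{a_i}{x}\neq0\quad\Longrightarrow\quad a_i\in Y.
\end{equation}
If $Y\neq\{0\}$, then $Y$ contains some $a_i$. The inner product of the $i$th basis vector of a block with any basis vector of the next block is a positive multiple of $\sin\theta_i$. This is nonzero because $M$ is even. By \eqref{e:inv}, $Y$ would then contain all basis vectors, contradicting $Y\neq X$. Therefore $Y=\{0\}$.
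\end{proof}

\section{Exponential lower bounds for finite collections}\label{s:finite}

We keep the basis of Theorem~\ref{t:main} and put $X_N:=\operatorname{span}\{a_1,\dots,a_N\}$. The Gram matrices of these finite systems have their spectra in the fixed interval $[\alpha,\beta]$. A \emph{complete sweep} is a finite product of $P_{L_1},\dots,P_{L_N}$ in which each of these projectors occurs at least once.

\begin{theorem}[well conditioned but exponentially slow]\label{t:finite}
Let $N$ be a positive multiple of $M$, and set $\varepsilon_N:=2^{1-N/(2M)}$. Then there are a unit vector $z\in X_N$ and a complete sweep $T$ such that:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $T^nz\to0$, but $\norm{T^nz}\geq1-n\varepsilon_N$ for all $n$.
\item The $1$-orbit of $z$ that repeats the factors of $T$ periodically satisfies
\begin{equation}
\sum_{n=0}^\infty\norm{x^{(n+1)}-x^{(n)}}^\gamma\geq(2\varepsilon_N)^{\gamma/2-1}\quad\text{for all $\gamma\in\left]0,2\right[$.}
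\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Write $N=(j+1)M$ and take $z:=z_j$. Run the $j$th motor from $0$ to $0$ at energy $1$, with the load $t^2$. By \eqref{e:sections}, this is a path from $z$ to $z$ that involves all $N$ variables and costs at most $2^{-j}<\varepsilon_N^2$. Proposition~\ref{p:shadow} provides a complete sweep $T$ with $\norm{Tz-z}\leq\varepsilon_N$. Since $T$ is nonexpansive, $\norm{T^{n+1}z-T^nz}\leq\varepsilon_N$ for all $n$.

(i): The lower bound follows from the triangle inequality. By Fact~\ref{f:GT}, the sequence $(T^nz)_\nnn$ converges to a point of $X_N\cap L_1\cap\dots\cap L_N=\{0\}$.

(ii): By Pythagoras' theorem and (i), the squared step lengths add up to $1$. Each of them is at most $\norm{T^nz}^2-\norm{T^{n+1}z}^2\leq2\varepsilon_N$ for a suitable $n$. The claim follows because $t^\gamma\geq(2\varepsilon_N)^{\gamma/2-1}t^2$ for $0\leq t\leq\sqrt{2\varepsilon_N}$.
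\end{proof}

\begin{remark}
The exponential order in Theorem~\ref{t:finite}(i) is the worst possible for given Riesz bounds. This follows from the usual induction on the number of sets. Let $T$ be any complete sweep, let $x\in X_N$, and put $E:=\norm{x}^2-\norm{Tx}^2$. Let $S_k$ consist of the first $k$ distinct indices used in $T$, and put $r_k:=d_{L_{S_k}}(x)$. When the next new index $i$ is used, the current point is within $r_k$ of $P_{S_k}x$ and within $\sqrt E$ of $L_i$. So \eqref{e:reg}, applied to $P_{S_k}x$, gives $r_{k+1}\leq r_k+\alpha^{-1/2}(r_k+\sqrt E)$. Since $r_0=0$ and $r_N=\norm x$, we conclude that
\begin{equation}
\norm{Tx}^2\leq\big(1-(1+\alpha^{-1/2})^{-2N}\big)\norm x^2.
\end{equation}
\end{remark}

\begin{remark}
The sweeps in Theorem~\ref{t:finite} are very long, and the condition number in Theorems~\ref{t:main} and~\ref{t:finite} is a large absolute constant. Example~\ref{ex:sharp} has condition number arbitrarily close to $1$, but it is not banded. We do not know whether, for every $\varepsilon>0$, divergence occurs for some banded Gram matrix with $\norm{G-\Id}\leq\varepsilon$.
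\end{remark}

\end{document}
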